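# Inferring Sparse Graphs of Bounded Weighted Degree from Noisy Smooth Signals without Covariance or Connectivity Assumptions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We estimate a graph Laplacian $L$ on $p$ vertices from $n$ Gaussian signals with covariance $L^++\sigma^2I$. We assume only that $L$ has at most $k$ non-zero off-diagonal entries and that weighted degrees are at most $\kappa/2$, with $\kappa$ and $\sigma$ known. The connected components are arbitrary and unknown. Let $\eta=(1+\kappa\sigma^2)\sqrt{\log p/n}$. We give a polynomial-time estimator whose element-wise $\ell_1$ error is $O(\kappa\min\{k\eta,p\})$ with high probability. This rate is minimax optimal when $\eta\le1$ and $p^\alpha\le k\le p^{2-\alpha}$ for a fixed $\alpha>0$. If no vertex has more than a small constant times $1/\eta$ neighbors, every edge weight is also estimated to within $O(\kappa\eta)$. Rabbat's earlier guarantee for this model requires an approximately sparse covariance matrix. We show that, with fixed constants, this requirement admits only graphs whose components have bounded size.

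## 1. INTRODUCTION

Many methods for topology inference look for a graph on which the observed signals are smooth [2, 3]. Rabbat [1] stated an error bound for this task in a Gaussian model with additive noise. That bound assumes a bounded and approximately sparse covariance matrix, and it diverges as the noise vanishes. Later guarantees for Laplacian estimation concern connected graphs observed without noise [5–7].

This paper removes the covariance assumption of [1] without introducing a connectivity assumption. For sparse graphs of bounded weighted degree, we obtain an $\ell_1$ bound that involves no spectral gap, minimum edge weight, or maximum number of neighbors. A lower bound, valid in the range given in the abstract, shows that its dependence on all the parameters is correct.

The main obstacle is that the pseudo-inverse centers each component separately. This creates negative correlations. They disappear from differences of signal values, but only if both vertices lie in the same component, and the components are unknown. We do not try to find all of them. We merge vertices into clusters that never cross a component, and stop once the data certify that sparse combinations from different clusters are nearly uncorrelated. We then prove that the edges between the remaining clusters matter little.

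## 2. PROBLEM FORMULATION

Let $G$ be an undirected graph on $V=\{1,\dots,p\}$, $p\ge3$, with weights $W_{ij}\ge0$ and Laplacian $L$. Write $d_i$ for the number of neighbors of $i$, and put $K=L^+$. The rows of $X\in\mathbb R^{n\times p}$ are independent draws from $\mathcal N(0,\Sigma)$, where
$$\Sigma=K+\sigma^2I,\qquad \sigma\ge0 .$$
The sample covariance is $S=X^{\mathsf T}X/n$.

**Problem 1.** *Estimate $L$ from $X$, given $\sigma$ and a bound $\kappa/2$ on the weighted degrees.*

As in [1], errors are measured by $\|\cdot\|_{1,\mathrm{off}}$ and $\|\cdot\|_{\infty,\mathrm{off}}$, the element-wise norms of the off-diagonal entries.

For a vector $u$, let $|u|_0$ be the size of its support. For $A\subseteq V$, let $\mathbf 1_A$ be its indicator and $\mathcal H_A$ the space of vectors supported on $A$ that sum to zero. A *dipole* is a vector $e_i-e_j$ with $i\neq j$. The letters $c$ and $C$ denote positive universal constants whose values may change between occurrences.

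## 3. EARLIER GUARANTEES AND RELATED METHODS

Following [4], Rabbat [1] thresholds $S$, takes a pseudo-inverse, and thresholds again. With $p'=\max(p,n)$, his Proposition 1 gives an entrywise error of order
$$\frac{\kappa\max_i\Sigma_{ii}}{\sigma^2}\sqrt{\frac{\log p'}{n}},\tag{1}$$
and an $\ell_1$ error of order $k$ times (1). It requires the covariance condition A3 recalled in Sec. 5.

For connected graphs and $\sigma=0$, Ying, Cardoso and Palomar [5, 6] obtain the minimax Frobenius rate when the non-zero eigenvalues of $L$ are bounded above and below. Their extension to disconnected graphs [5] comes with a convergence result for the algorithm. Pavez [7] needs no eigenvalue bounds and proves consistency in the symmetrized Stein loss, again for connected graphs without noise. The recent resistance-based estimator of [8] leaves statistical analysis open.

The closest work in technique is by Kelner, Koehler, Meka and Moitra [9]. They combine greedy regression with electrical arguments to learn sparse attractive and walk-summable models at any condition number. Those results do not cover Problem 1. Here $\Sigma^{-1}$, when it exists, is generally dense, and $\Sigma$ has negative entries whenever $G$ has an edge.

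We borrow several standard ideas:

- node-wise regression [10], and subtraction of the noise covariance from the Gram matrix [11];
- local search over supports [12];
- enlarging the feature set so that sparse vectors have cheap $\ell_1$ representations [13];
- one-step debiasing [14];
- the isotropy of edge vectors that underlies Foster's theorem and spectral sparsification [15].

## 4. A CLUSTERING-BASED ESTIMATOR

Multiplying $X$ by $\sqrt\kappa$ replaces $(L,\sigma^2)$ with $(L/\kappa,\kappa\sigma^2)$. We therefore describe the estimator for $\kappa=1$; in general its output is multiplied by $\kappa$. Set
$$\theta=12\sqrt{\tfrac{\log p}{n}},\quad \varepsilon=(1+\sigma^2)\theta,\quad m=\Big\lfloor\frac1{8\varepsilon}\Big\rfloor,\quad s=\Big\lfloor\frac{c_1}{\varepsilon}\Big\rfloor,\quad\gamma=C_1\varepsilon .$$
The universal constants $c_1\le10^{-8}$ and $C_1$ are fixed in Sec. 6. If $s=0$, return $\widehat L=0$. Otherwise put
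$$\widehat K=S-\sigma^2I,\qquad M=4+\max_iS_{ii},\qquad \phi_b(u)=u^{\mathsf T}\widehat Ku-2b^{\mathsf T}u .$$

**Local search.** The routine $\mathrm{Search}(U,r,a,b)$ takes a set $U\subseteq V$, an integer $r\geq1$, a number $a$ and a vector $b$. For non-empty $A\subseteq U$, let $u_A$ minimize $\phi_b$ over vectors supported on $A$ with sum $a$.

Start with $A$ consisting of the first vertex of $U$. In one iteration, replace $A$ by the set $A'$ that minimizes $\phi_b(u_{A'})$ among non-empty $A'\subseteq U$ with
$$|A'|\le1000r,\qquad |A'\setminus A|\le2,\qquad |A\setminus A'|\le2 .$$
After $\lceil12r\log(M/\varepsilon)\rceil$ iterations, return $u_A$. Throughout, ties are broken in a fixed order, and a routine returns $0$ if one of its quadratic problems has no unique minimizer.

**Dictionaries.** Let $\mathcal G$ consist of $0$ and the numbers $(1+\sqrt\varepsilon)^j\sqrt{\varepsilon/M}$, $j=0,1,\dots$, that are at most $1$. The dictionary $\mathcal D(U)$ contains:

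- $\mathbf 1_U$ and all dipoles supported on $U$;
- $z_r=\mathrm{Search}(U,r,1,0)$, for $1\le r\le\min\{|U|,1001s\}$;
- for each $i\in U$, the vector $\hat u_i$ with least $\phi_{e_i}$ among $\mathrm{Search}(U,s,a,e_i)$, $a\in\mathcal G$.

The vector $z_r$ is a sparse average with nearly minimal variance. The vector $\hat u_i$ estimates the part of column $i$ of $L$ that lies in $U$. That part need not sum to zero, which is why $a$ ranges over a grid.

The estimator has four steps.

1. Start with singleton clusters. Call clusters $U\ne U'$ *linked* if some $f\in\mathcal D(U)$ and $f'\in\mathcal D(U')$ satisfy
$$|f^{\mathsf T}Sf'|>\theta\sqrt{(f^{\mathsf T}Sf)(f'^{\mathsf T}Sf')}.\tag{2}$$
While a linked pair exists, merge the first one and compute the new dictionary.
2. Take each $\hat u_i$ from the final cluster of $i$. Call a final cluster $U$ *closed* if $|U|\le m$ and $\mathbf 1_U^{\mathsf T}\widehat K\mathbf 1_U\le|U|/4$. For $i$ in a closed cluster, replace $\hat u_i$ by the minimizer of $\phi_{e_i}$ over $\mathcal H_U$.
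3. For $i\ne j$, set
$$B_{ij}=\hat u_i(j)+\hat u_j(i)-\hat u_i^{\mathsf T}\widehat K\hat u_j,\qquad \widetilde W_{ij}=\max\{-B_{ij}-\gamma,0\}.$$
4. Start from $\widehat W=0$ and visit each unordered pair once. Give it the largest weight $\widehat W_{ij}\le\widetilde W_{ij}$ that keeps both weighted degrees at most $1/2$. Return the Laplacian $\widehat L$ of $\widehat W$.

Fewer than $2p$ clusters are ever formed. Each search iteration examines $O(p^4)$ sets, and $|\mathcal G|=O(\varepsilon^{-1/2}\log(M/\varepsilon))$. The number of arithmetic operations is therefore polynomial in $n$, $p$ and $\log M$.

## 5. THEORETICAL GUARANTEES

We use two assumptions.

**A1.** *At most $k$ off-diagonal entries of $L$ are non-zero.*

**A2.** *$\|L\|_\infty=2\max_iL_{ii}\le\kappa$.*

The result in [1] also requires the following condition, which we do not assume.

**A3.** *$\max_i\Sigma_{ii}\le D$, and $\max_i\sum_j|\Sigma_{ij}|^q\le C_q$ for some $q\in[0,1)$.*

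Define
$$\eta=(1+\kappa\sigma^2)\sqrt{\log p/n}.$$

**Proposition 1.** *Let A1 and A2 hold, with any $n\ge1$ and $\sigma\ge0$. With probability at least $1-p^{-2}$, the estimator of Sec. 4 satisfies
$$\|L-\widehat L\|_{1,\mathrm{off}}\le C\kappa\min\{k\eta,\;p\}.\tag{3}$$
On the same event, the following hold.*

*(a) If $\max_id_i\le c/\eta$, then $\widehat W\le W$ entrywise and*
$$\|L-\widehat L\|_{\infty,\mathrm{off}}\le C\kappa\eta.\tag{4}$$

*(b) If every edge has weight at least $C\kappa\eta$, then $\widehat L$ has exactly the edges of $G$.*

The proof also permits any $p'\geq p$ in place of $p$ in $\theta$, $\eta$ and the failure probability.

**Proposition 2.** *Fix $\alpha\in(0,1)$. There are $c_\alpha>0$ and $p_\alpha$ with the following property. Let $p\ge p_\alpha$, $\eta\le1$ and $p^\alpha\le k\le p^{2-\alpha}$. For every estimator, there is an $L$ satisfying A1 and A2 for which
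$$\|L-\widehat L\|_{1,\mathrm{off}}\ge c_\alpha\kappa\min\{k\eta,p\}$$
with probability at least $1/2$. There is also an $L$ satisfying A1, A2 and $\max_id_i\le5$ for which $\|L-\widehat L\|_{\infty,\mathrm{off}}\ge c_\alpha\kappa\eta$ with probability at least $1/2$.*

The next result shows how restrictive A3 is.

**Proposition 3.** *Under A2 and A3, every component of $G$ with an edge has at most $4DC_q(2\kappa C_q)^{(1+q)/(1-q)}$ vertices.*

With fixed constants, then, A3 excludes all large rings, grids and other connected graphs. It also implies the degree condition in Proposition 1(a) once $n/\log p$ exceeds a constant depending on $\kappa,\sigma,D,C_q,q$. In that regime, (3) and (4) replace both bounds of [1]. For $\kappa\sigma^2\le1$ they are smaller by a factor of order $\max_i\Sigma_{ii}/\sigma^2$, and they remain finite at $\sigma=0$.

For large $\kappa\sigma^2$, expression (1) can be smaller than (4), but there it is not a valid bound. To see this, fix $\sigma\ge1$ and let $n=p\to\infty$ through even values. Take a perfect matching with unit weights, and raise one unknown weight by $a=c\sigma^2\sqrt{\log p/n}$. Then A1–A3 hold with $\kappa=4$, $D=\sigma^2+1$, $q=0$ and $C_q=2$. Two such models differ only in the variances of two independent differences, by a relative amount at most $a/\sigma^2$. Their Kullback–Leibler divergence for $n$ samples is thus $O(c^2\log p)$. For small $c$, Fano's inequality forces an entrywise error of $a/2$ with probability at least $1/2$. In contrast, (1) is $O(\sqrt{\log p/n})$ uniformly in $\sigma\geq1$.

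## 6. PROOFS

Except in Sec. 6.7 we take $\kappa=1$, so that $L\preceq I$, $L_{ii}\le1/2$ and $\varepsilon=12\eta$. If $s=0$, then $\eta$ is bounded below and Proposition 1 holds for $\widehat L=0$. In proving Proposition 1 we may therefore assume $\varepsilon\le c_1$.

Write
$$\langle u,v\rangle=u^{\mathsf T}Kv,\quad \|u\|^2=\langle u,u\rangle,\quad N(u)=u^{\mathsf T}\widehat Ku,\quad \|u\|_\Sigma^2=u^{\mathsf T}\Sigma u .$$
Let $Z=S-\Sigma=\widehat K-K$. Let $\ell_i=Le_i$, so that $\|\ell_i\|^2=L_{ii}\leq1/2$. A component is *small* if it has at most $m$ vertices, and *large* otherwise. A vertex is *light* if $d_i<s$. Constants denoted $C$ in Secs. 6.1–6.4 do not depend on $c_1$.

### 6.1. Concentration

**Lemma 1.** *With probability at least $1-2.5p^{-3}$, we have $|\ell_i^{\mathsf T}Z\ell_j|\le\varepsilon$ for all $i,j$, and
$$|u^{\mathsf T}Zv|\le\theta\sqrt r\,\|u\|_\Sigma\|v\|_\Sigma\tag{5}$$
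whenever $u$ and $v$ are supported on a common set of size $r\le\theta^{-2}$.*

*Proof.* Let $Y$ be an $n\times r$ standard Gaussian matrix, $r\le n$. Its singular values lie within $\sqrt r+t$ of $\sqrt n$, except with probability $2e^{-t^2/2}$ [17]. Take $t^2=8r\log p$. Then $x=(\sqrt r+t)/\sqrt n\le\theta\sqrt r/3\le1$, and $Y^{\mathsf T}Y/n-I$ has operator norm at most $2x+x^2\le\theta\sqrt r$.

By whitening, (5) holds on any fixed subspace of dimension at most $r$, except with probability $2p^{-4r}$. Take a union bound over the coordinate subspaces and the spans of the pairs $\ell_i,\ell_j$. For the latter, use $\|\ell_i\|_\Sigma^2\le(1+\sigma^2)/2$. ∎

We work on this event. Call a vector *thin* if it is supported on a single component and one of the following holds:

- the component is small and the vector sums to zero;
- the component is large and the vector has at most $m/2$ non-zero entries.

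If $u$ is supported on a component $\Gamma$, then $L\preceq I$ gives
$$\|u\|^2\ge\|u\|_2^2-(\mathbf 1^{\mathsf T}u)^2/|\Gamma|.\tag{6}$$
So a thin $u$ satisfies $\|u\|_2^2\le2\|u\|^2$ and $\|u\|_\Sigma^2\le2(1+\sigma^2)\|u\|^2$. Applying (5) with $r\le2m$ shows that, for thin $u$ and $v$,
$$|u^{\mathsf T}Zv|\le\sqrt\varepsilon\,\|u\|\|v\|,\qquad \tfrac12\|u\|^2\le N(u)\le\tfrac32\|u\|^2 .\tag{7}$$
Since $m/2\ge3\cdot10^6s$, every vector on a large component used in Lemmas 4–6 is thin. So is $\ell_i$ for light $i$.

For light $i$ and thin $w$ we also have
$$|w^{\mathsf T}\widehat K\ell_i-w(i)|\le5\sqrt\varepsilon\,\|w\|.\tag{8}$$
Indeed, $LK$ subtracts the mean on each component. Hence $\langle w,\ell_i\rangle=w(i)$, unless $w$ is supported on a large component $\Gamma\ni i$. In that case the two differ by $|\mathbf 1^{\mathsf T}w|/|\Gamma|\le\|w\|/\sqrt m\le4\sqrt\varepsilon\|w\|$. Now apply (7).

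### 6.2. The clusters

**Lemma 2.** *Outside a further event of probability at most $36p^{-68}$, every cluster lies within a component, and the closed clusters are exactly the small components.*

*Proof.* **No cluster crosses a component.** Consider a reference run of Step 1 that may merge only clusters in the same component. This run and its dictionaries are functions of the diagonal blocks $S_{\Gamma\Gamma}$. Its dictionaries contain at most $6p^2$ distinct vectors.

Multiply each column block $X_\Gamma$ on the left by an independent Haar orthogonal matrix. This changes neither the law of $X$ nor any $S_{\Gamma\Gamma}$. Consequently, if $f$ and $f'$ are dictionary vectors on different components, the probability of (2) is at most the probability that a uniform unit vector in $\mathbb R^n$ has first coordinate exceeding $\theta$ in absolute value. This is at most $2e^{-n\theta^2/2}=2p^{-72}$ [18]. If none of these at most $18p^4$ events occurs, induction on the merges shows that the actual run is the reference run.

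**Components with at most $2m$ vertices are not split.** Suppose that $\Gamma$ has $t\le2m$ vertices and consists of $h\ge2$ final clusters. By (6), every proper subset $U\subset\Gamma$ satisfies
$$\|\mathbf 1_U\|^2\ge\frac{|U|(t-|U|)}t,\qquad \|\mathbf 1_U\|_\Sigma^2\le\frac{(1+\sigma^2)t}{t-|U|}\,\|\mathbf 1_U\|^2.\tag{9}$$
Let $A$ be the cluster in $\Gamma$ that maximizes $\|\mathbf 1_A\|$, and put $\omega=\|\mathbf 1_A\|^2>0$. Since $K\mathbf 1_\Gamma=0$, we have $\|\mathbf 1_{\Gamma\setminus A}\|^2=\omega$ and $\mathbf 1_A^{\mathsf T}\Sigma\mathbf 1_{\Gamma\setminus A}=-\omega$. From (5), (9), $|A|(t-|A|)\ge t/2$ and $\varepsilon t\le1/4$, we get
$$|\mathbf 1_A^{\mathsf T}S\mathbf 1_{\Gamma\setminus A}|\ge\omega-\sqrt2\,\varepsilon t\omega>\omega/2 .$$
On the other hand, each cluster $U\subset\Gamma$ has $t-|U|\ge h-1$. By (5) and (9),
$$\mathbf 1_U^{\mathsf T}S\mathbf 1_U\le\tfrac32(1+\sigma^2)\,t\omega/(h-1).$$
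No two final clusters are linked. Summing over the $h-1$ clusters other than $A$ gives $|\mathbf 1_A^{\mathsf T}S\mathbf 1_{\Gamma\setminus A}|\le\frac32\varepsilon t\omega\le3\omega/8$, a contradiction.

**The test in Step 2 is correct.** Let $U$ be a final cluster with $|U|\le m$. If $U$ is a component, (5) gives $N(\mathbf 1_U)\le\varepsilon\sqrt m\,|U|\le|U|/8$. Otherwise its component has more than $2m$ vertices. Then (5) and (9) give $N(\mathbf 1_U)\ge(1-2\varepsilon\sqrt m)\|\mathbf 1_U\|^2\ge3|U|/8$. ∎

We now assume this conclusion as well. The total failure probability is at most $p^{-2}$, and the rest of the proof of Proposition 1 is deterministic.

### 6.3. The local search

We use the following facts about Kron reduction [16]. Let $F$ be a subset of a component with $|F|\ge2$. The Schur complement $L^F$ of that component's Laplacian onto $F$ is the Laplacian of a connected weighted graph. It preserves effective resistances, so $\langle u,v\rangle=u^{\mathsf T}(L^F)^+v$ on $\mathcal H_F$. For $A\subset F$, the matrix $L^A$ is the Schur complement of $L^F$ onto $A$.

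**Lemma 3.** *Let $A\neq\emptyset$ and $T$ be subsets of one component, with $|T|\le r$. Put $F=A\cup T$ and let $\delta\in\mathcal H_F$.*

*(a) Let $P$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection of $\mathcal H_F$ onto the orthogonal complement of $\mathcal H_A$. There are dipoles $b_e$ on $F$ and scalars $x_e$ such that*
$$\delta=\sum_ex_eb_e,\qquad \sum_e|x_e|\,\|Pb_e\|\le\sqrt r\,\|\delta\| .$$

*(b) Suppose that $|A|>5r$, and that $u$ is supported on $A$ with $u+\delta$ supported on $T$. Then there are $j\in A$ and a vector $u'$ supported on $A\setminus\{j\}$, with the same sum as $u$, such that*
$$\|u-u'\|^2\le\frac{4\|\delta\|^2}{|A|-5r}.$$

*Proof.* The case $|F|=1$ is trivial. Otherwise write $\Lambda=L^F=\sum_ec_eb_eb_e^{\mathsf T}$ with $c_e\ge0$.

(a) Every $w\in\mathcal H_F$ satisfies $w=\sum_ec_e\langle b_e,w\rangle b_e$, and hence $\sum_ec_e\langle b_e,w\rangle^2=\|w\|^2$. Summing this identity over an orthonormal basis of the range of $P$ gives $\sum_ec_e\|Pb_e\|^2=\operatorname{rank}P\le r$. Take $x_e=c_e\langle b_e,\delta\rangle$ and apply Cauchy–Schwarz.

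(b) A Laplacian satisfies $\Lambda\preceq2\operatorname{diag}(\Lambda)$. Writing $\delta=\Lambda\psi$, we obtain
$$\sum_{j\in F}\delta(j)^2/\Lambda_{jj}\le2\psi^{\mathsf T}\Lambda\psi=2\|\delta\|^2 .$$
The matrix $\Lambda_{AA}-L^A$ is positive semi-definite, has rank at most $r$, and is bounded above by $2\operatorname{diag}(\Lambda_{AA})$. Normalizing by this diagonal and taking the trace gives
$$\sum_{j\in A}\big(1-L^A_{jj}/\Lambda_{jj}\big)\le2r .$$
Thus at least $|A|-5r$ vertices $j\in A\setminus T$ have $L^A_{jj}\ge\Lambda_{jj}/2$. At these vertices $u(j)=-\delta(j)$, so one of them satisfies $u(j)^2/L^A_{jj}\le4\|\delta\|^2/(|A|-5r)$. Take $u'=u-(u(j)/L^A_{jj})L^Ae_j$. It vanishes at $j$, and $\|u-u'\|^2=u(j)^2/L_{jj}^A$. ∎

**Lemma 4.** *Let $U$ lie in a large component. Let $r\le1001s$, $a\in[0,1]$, and $b=0$ or $b=e_i$ with $i\in U$. The output $u$ of $\mathrm{Search}(U,r,a,b)$ satisfies $\phi_b(u)\le\phi_b(u^*)+\varepsilon$ for every $u^*$ supported on $U$ with sum $a$ and $|u^*|_0\le r$.*

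*Proof.* By (7), every $u_A$ is well defined. For the current set $A$, put $\delta=u^*-u_A$ and $\Delta=\phi_b(u_A)-\phi_b(u^*)$. An iteration never increases $\Delta$. We show that, if $\Delta>0$, it decreases $\Delta$ by at least $\Delta/(12r)$.

**Adding vertices.** The functional $g(w)=b^{\mathsf T}w-w^{\mathsf T}\widehat Ku_A$ vanishes on $\mathcal H_A$, and
$$\phi_b(u_A+w)=\phi_b(u_A)-2g(w)+N(w).$$
In particular $2g(\delta)=\Delta+N(\delta)$. Apply Lemma 3(a) with $T$ the support of $u^*$. Since $g(\delta)=\sum_ex_eg(Pb_e)$, some non-zero $w=Pb_e$ has
$$|g(w)|\ge\frac{g(\delta)\|w\|}{\sqrt r\,\|\delta\|}.$$
This $w$ sums to zero and involves at most two vertices outside $A$. By (7), adding them lowers the objective by at least
$$\frac{g(w)^2}{N(w)}\ge\frac{(\Delta+N(\delta))^2}{12r\,N(\delta)}\ge\frac{\Delta+N(\delta)}{12r}.\tag{10}$$

**Making room.** Suppose that $|A|\ge1000r-1$. Lemma 3(b) and (7) give a vertex $j$ with
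$$\phi_b(u_{A\setminus\{j\}})-\phi_b(u_A)=N(u_{A\setminus\{j\}}-u_A)\le\frac{12N(\delta)}{994r}\le\frac{N(\delta)}{80r}.$$
Deleting $j$ therefore changes $\sqrt{N(\delta)}$ by a factor in $[7/8,9/8]$. At most two deletions bring the size down to at most $1000r-2$. Together they cost at most $N(\delta)/(24r)$, and they leave an error $\delta'$ with $N(\delta')\ge N(\delta)/2$.

Now apply (10) to the reduced set. The gain is at least $(\Delta+N(\delta)/2)/(12r)$, so the net decrease is at least $\Delta/(12r)$. The resulting set is among those examined by the search.

Initially $\phi_b(u_A)\le\max_iS_{ii}$, while $\phi_b(u^*)\ge\frac14\|u^*\|_2^2-2\|u^*\|_2\ge-4$. Thus $\Delta\le M$ at the start, and $\Delta\le\varepsilon$ after the prescribed number of iterations. ∎

### 6.4. Edges between clusters

The stopping rule involves only dictionary vectors. The next lemma extends it to all sparse vectors.

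**Lemma 5.** *Let $U\ne U'$ be final clusters in a large component. Let $w$ and $w'$ be supported on $U$ and $U'$, with $|w|_0,|w'|_0\le1001s$. Then
$$|w^{\mathsf T}\widehat Kw'|\le C\varepsilon\sqrt{|w|_0|w'|_0}\;\|w\|\|w'\|.$$
If $w=\hat u_i$ for some $i\in U$, the factor $\sqrt{|w|_0}$ can be omitted.*

*Proof.* By (5), a thin $f$ satisfies $f^{\mathsf T}Sf\le3(1+\sigma^2)\|f\|^2$. The clusters are disjoint and not linked. Hence thin vectors $f\in\mathcal D(U)$ and $f'\in\mathcal D(U')$ satisfy
$$|f^{\mathsf T}\widehat Kf'|=|f^{\mathsf T}Sf'|\le3\varepsilon\|f\|\|f'\| .$$
Since $\hat u_i$ is itself a thin dictionary vector, it suffices to write each $w\neq0$ as a combination $\sum_fx_ff$ of thin dictionary vectors with
$$\sum_f|x_f|\,\|f\|\le C\sqrt r\,\|w\|,\qquad r=|w|_0 .$$

Let $a=\mathbf 1^{\mathsf T}w$. If $a\ne0$, then $N(w/a)\ge\frac14\|w/a\|_2^2\ge1/(4r)\ge\varepsilon$. Lemma 4 gives $N(z_r)\le2N(w/a)$, and so $|a|\,\|z_r\|\le\sqrt6\,\|w\|$. This last inequality also holds when $a=0$.

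The vector $w-az_r$ sums to zero, has at most $1001r$ non-zero entries, and has norm at most $4\|w\|$. Apply Lemma 3(a) with $T$ its support and $A$ a single vertex of $T$, so that $P$ is the identity. This expresses $w-az_r$ through dipoles on $U$ at the required cost. ∎

**Lemma 6.** *If $c_1$ is small enough, then $\|\hat u_i-\ell_i\|\le C\sqrt\varepsilon$ for every light vertex $i$.*

*Proof.* Write $\ell=\ell_i$ and $\phi=\phi_{e_i}$. If $w-\ell$ is thin, (8) gives
$$|\phi(w)-\phi(\ell)-N(w-\ell)|\le10\sqrt\varepsilon\,\|w-\ell\| .$$
Together with (7), this shows that, for thin $\hat u_i-\ell$ and $u^*-\ell$,
$$\phi(\hat u_i)\le\phi(u^*)+\varepsilon\quad\Longrightarrow\quad\|\hat u_i-\ell\|\le C\big(\|u^*-\ell\|+\sqrt\varepsilon\big).\tag{11}$$
If $i$ lies in a small component, Lemma 2 and Step 2 let us take $u^*=\ell$, and we are done.

Otherwise let $U$ be the cluster of $i$. Write $\ell=u-v$, where $u$ is supported on $U$ and $v\ge0$ is supported outside $U$. Then $a=\mathbf 1^{\mathsf T}u=\mathbf 1^{\mathsf T}v\in[0,1/2]$.

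**The error is controlled by $v$.** If $a<\sqrt{\varepsilon/M}$, put $u^*=u-ae_i$, and note that $\|e_i\|^2\le2M$. Otherwise put $u^*=\lambda u$, with $\lambda\in[(1+\sqrt\varepsilon)^{-1},1]$ chosen so that $\lambda a\in\mathcal G$. In both cases $|u^*|_0\le s$, the sum of $u^*$ belongs to $\mathcal G$, and $\|u^*-\ell\|\le2\|v\|+2\sqrt\varepsilon$. Lemma 4 and (11) give
$$\|\hat u_i-\ell\|+\|\hat u_i-u\|\le C\big(\|v\|+\sqrt\varepsilon\big).\tag{12}$$

**The pieces of $v$ do not cancel.** Split $v=\sum_tv_t$ according to clusters, and set $\Xi=\sum_t\sqrt{|v_t|_0}\,\|v_t\|$. Cauchy–Schwarz gives $\Xi^2\le s\sum_t\|v_t\|^2$. By Lemma 5,
$$N(v)\ge\tfrac12\sum_t\|v_t\|^2-C\varepsilon\,\Xi^2\ge\frac{\Xi^2}{4s},$$
provided $c_1$ is small, because $\varepsilon s\le c_1$. Hence $\Xi\le\sqrt{6s}\,\|v\|$.

**The vector $v$ is small.** Expand
$$N(v)=v^{\mathsf T}\widehat K\hat u_i+v^{\mathsf T}\widehat K(u-\hat u_i)-v^{\mathsf T}\widehat K\ell .$$
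Since $v(i)=0$, (8) bounds the last term by $5\sqrt\varepsilon\|v\|$. We have $|u-\hat u_i|_0\le1001s$, so Lemma 5 and (12) bound the first two terms by
$$C\varepsilon\,\Xi\,\big(\|\hat u_i\|+\sqrt s\,\|u-\hat u_i\|\big)\le C\varepsilon\sqrt s\,\|v\|\Big(1+\sqrt s\,\big(\|v\|+\sqrt\varepsilon\big)\Big).$$
Using $\varepsilon s\le c_1$ again, we conclude that
$$\tfrac12\|v\|^2\le C\sqrt\varepsilon\,\|v\|+Cc_1\|v\|^2 .$$
For small $c_1$ this gives $\|v\|\le C\sqrt\varepsilon$, and (12) completes the proof. ∎

### 6.5. Proof of Proposition 1

Fix $c_1$ as in Lemma 6. For light $i\ne j$, put $\delta_i=\hat u_i-\ell_i$ and $\delta_j=\hat u_j-\ell_j$, which are thin. Since $\langle\ell_i,\ell_j\rangle=L_{ij}$,
$$B_{ij}-L_{ij}=-\ell_i^{\mathsf T}Z\ell_j+\big(\delta_i(j)-\delta_i^{\mathsf T}\widehat K\ell_j\big)+\big(\delta_j(i)-\delta_j^{\mathsf T}\widehat K\ell_i\big)-\delta_i^{\mathsf T}\widehat K\delta_j .$$
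Lemma 1, (7), (8) and Lemma 6 bound each term by $C\varepsilon$. Choose $C_1$ so that the total is at most $\gamma$. Then
$$W_{ij}-2\gamma\le\widetilde W_{ij}\le W_{ij}\qquad\text{for all light }i\ne j.\tag{13}$$

Let $H$ be the set of vertices that are not light. By A1, $|H|\le k/s\le Ck\varepsilon$. Both $W$ and $\widehat W$ have row sums at most $1/2$. The entries with an index in $H$ therefore contribute at most $2|H|$ to the $\ell_1$ error.

Step 4 reduces an entry only if one of its endpoints ends with weighted degree exactly $1/2$. For a light vertex $i$ of this kind, (13) gives
$$\sum_{j\notin H}\big(\widetilde W_{ij}-\widehat W_{ij}\big)\le\tfrac12-\sum_{j\notin H}\widehat W_{ij}=\sum_{j\in H}\widehat W_{ij}.$$
The right side sums over $i$ to at most $|H|/2$. Counting both orders of each pair, the total reduction among light vertices is at most $|H|$. Combining this with (13) gives
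$$\|L-\widehat L\|_{1,\mathrm{off}}\le2\gamma k+3|H|\le Ck\eta .$$
The row sums also bound the error by $p$, which proves (3).

If $\max_id_i\le c/\eta$ with $c$ small, then $H=\emptyset$. By (13), Step 4 reduces nothing, and (a) follows. If every edge has weight at least $C\eta$ with $C$ large, then $d_i\le1/(2C\eta)$ and every edge weight exceeds $2\gamma$. So (b) follows from (13). ∎

### 6.6. Proof of Proposition 2

Set
$$p_1=\min\{p,\lfloor k/5\rfloor\},\qquad g=\Big\lfloor\min\Big\{\frac{k}{5p_1},\frac1\eta\Big\}\Big\rfloor,\qquad h=\Big\lfloor\frac{p_1}{2g}\Big\rfloor,\qquad J=g^2h .$$
For large $p$ we have $g\ge1$, $h\ge p^{\alpha/2}$ and $J\ge c\min\{k,p/\eta\}$. All vertices other than the first $p_1$ will be isolated.

Friedman's theorem [19] says that a random 4-regular multigraph has second adjacency eigenvalue at most $2\sqrt3+o(1)$ with probability tending to one. So there is such a multigraph on $p_1$ vertices whose Laplacian $L_0$ has second smallest eigenvalue at least $1/2$.

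Among these vertices choose $g$ left blocks and $g$ right blocks, each of size $h$. Join every left block to every right block by a perfect matching. There are $(h!)^{g^2}\ge(h/e)^J$ such graphs. Each has $J$ edges, and all have the same degrees. At most $2^Jh^{J/2}$ of them share $J/2$ or more edges with a given one. For large $p$, greedy selection thus gives at least $h^{J/4}$ graphs whose edge sets have pairwise symmetric differences of size at least $J$.

For each selected graph, with Laplacian $L_\omega$, take
$$L=L_0/16+aL_\omega,\qquad a=c'\eta,\quad c'\le1/4 .$$
These matrices satisfy A1 and A2. Any two of them satisfy
$$\|L-L'\|_{1,\mathrm{off}}\ge2Ja,\qquad\|L-L'\|_{\infty,\mathrm{off}}=a,\qquad\|L-L'\|_F^2\le4Ja^2 .$$
They have a common kernel, on which the laws of the data agree. On its orthogonal complement, their eigenvalues are at least $\lambda=1/32$, and
$$\Sigma-\Sigma'=K(L'-L)K',\qquad \|\Sigma^{-1/2}K\|_{\mathrm{op}}^2\le\frac1{\lambda(1+\sigma^2\lambda)} .$$
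The symmetrized Kullback–Leibler divergence for $n$ samples is therefore
$$\frac n2\big\|\Sigma^{-1/2}(\Sigma-\Sigma')\Sigma'^{-1/2}\big\|_F^2\le\frac{CnJa^2}{(1+\sigma^2)^2}=Cc'^2J\log p .$$
The logarithm of the number of hypotheses is at least $(\alpha/8)J\log p$. If $c'$ is small in terms of $\alpha$, Fano's inequality shows that every test errs with probability at least $1/2$ on some hypothesis. This forces an $\ell_1$ error of at least $Ja$. Repeating the construction with $g=1$ gives graphs with at most five neighbors per vertex, and forces an entrywise error of at least $a/2$. ∎

### 6.7. Proof of Proposition 3

Let $i$ lie in a component $\Gamma$ with $|\Gamma|\ge2$. Put $y=Ke_i$, $f=\max\{-y,0\}$ and $\mu=\max_jf(j)$. The entries of $y$ sum to zero, and $y(i)\ge1/(2\kappa)$. Off the diagonal, $K$ and $\Sigma$ agree. Hence A3 gives
$$\frac1{2\kappa}\le\|f\|_1\le C_q\mu^{1-q}.\tag{14}$$

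We have $Ly=e_i-\mathbf 1_\Gamma/|\Gamma|$ and $f(i)=0$. Also $f^{\mathsf T}L(y+f)\le0$, because $f$ and $y+f$ are non-negative with disjoint supports. It follows that
$$f^{\mathsf T}Lf\le-f^{\mathsf T}Ly=\|f\|_1/|\Gamma| .$$
Choose $j$ with $f(j)=\mu$. By Cauchy–Schwarz and (14),
$$\mu^2=(f(j)-f(i))^2\le\|e_j-e_i\|^2\,f^{\mathsf T}Lf\le4DC_q\mu^{1-q}/|\Gamma| .$$
Thus $|\Gamma|\le4DC_q\mu^{-1-q}$. Finally, (14) gives $\mu\ge(2\kappa C_q)^{-1/(1-q)}$. ∎

## 7. DISCUSSION

Under A1 and A2 alone, and in the range covered by Proposition 2, the minimax $\ell_1$ error is of order $\kappa\min\{k\eta,p\}$ and is attained in polynomial time. Poor conditioning and unknown components cost only a constant factor. Noise costs the factor $1+\kappa\sigma^2$.

Rabbat [1] conjectured that smoothness without sparsity does not suffice for recovery. Proposition 2 confirms one version of this. For $n\le p$ and $\eta\le1$, taking $k=\lfloor p^{7/4}\rfloor$ shows that no estimator improves on the worst-case $\ell_1$ error of $\widehat L=0$ by more than a constant factor.

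The results have two main limitations. The entrywise bound (4) is proved only when each vertex has at most $c/\eta$ neighbors, although (3) needs no such condition. Also, the constants and the degree of the polynomial running time are very large, and we report no experiments. Attaining (3) at a cost comparable to the single eigendecomposition used in [1] remains open.
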